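\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\intD}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wiso}{w_{\mathrm{iso}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{An obstruction to hyperbolicity for mass-normalized neural entropy closures of the Boltzmann moment system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural entropy closures of Schotth\"ofer, Xiao, Frank and Hauck predict the Lagrange multipliers of positive order with a convex or monotonic network, and compute the remaining multiplier from the particle density. We show that this construction cannot preserve hyperbolicity at higher order, regardless of the size and training of the network. Consider velocities on the unit sphere, exact velocity integrals, two or three spatial dimensions, and moment order $N\geq3$. Suppose that the predicted multipliers vanish at some moment vector, where their Jacobian is invertible, and that near this equilibrium the network is built from arithmetic operations, exponentials and logarithms. Then the moment system has non-real characteristic speeds arbitrarily close to the equilibrium, and no entropy with positive definite Hessian exists near it. The proof derives an identity from hyperbolicity and shows that a network satisfying it would make the error function elementary. We also show that the imaginary parts can be of the same order as the approximation error. The threshold $N\geq3$ is sharp in two dimensions, where for $N=2$ some convex networks are hyperbolic near their equilibrium and others are not.
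\end{abstract}

\section{Introduction}
Kinetic equations model the transport of photons, neutrons and dilute gases. Moment methods reduce their dimension by evolving finitely many velocity averages, and they require a closure for the fluxes. The minimal entropy closure $M_N$ is attractive because its moment system is hyperbolic and dissipates an entropy~\cite{Levermore}. It is also expensive, since each evaluation solves an optimization problem.

Several learned replacements for this problem are available. Porteous et al.~\cite{PLH} approximate the entropy by a convex function and use its full gradient as the vector of Lagrange multipliers. By the argument of~\cite{AFH}, the resulting system is hyperbolic. They note that a direct approximation of the multipliers carries no such guarantee. Regularized closures of higher order are learned in~\cite{SLFH}. The authors of~\cite{Huang,KimLin} obtain hyperbolic closures in two dimensions by learning a symmetrizer.

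Schotth\"ofer, Xiao, Frank and Hauck~\cite{SXFH} predict the multipliers of positive order, either as the gradient of an input convex network~\cite{Amos} or as the output of a network trained to be monotonic. They then choose the multiplier of order zero so that the reconstructed density has the correct mass. They state that the convex closure inherits hyperbolicity and entropy dissipation, and that the monotonic closure does so in an empirical sense. Their experiments treat $N=1,2$ in one dimension and $N=1$ in two dimensions. After the normalization, however, the multiplier vector need not be a gradient, so the argument of~\cite{AFH} does not apply. This leaves open whether a suitable architecture or suitable weights give a hyperbolic system at higher order.

We answer this question for velocities on the unit sphere and exact velocity integrals. In two or three dimensions and for $N\geq3$, every elementary network with a nondegenerate equilibrium has non-real characteristic speeds arbitrarily close to that equilibrium (Theorem~\ref{thm_main}). The elementary networks include all those with softplus, sigmoid or $\tanh$ activations, of any depth and width. In the same setting, perturbations of the exact multipliers of size $\varepsilon$ produce imaginary parts of order $\varepsilon$, unless their direction satisfies one linear condition (Theorem~\ref{thm_rate}). Sufficiently accurate networks are hyperbolic near equilibrium in one dimension, and for $N=1$ in two dimensions. For $N=2$ in two dimensions both behaviors occur (Theorem~\ref{thm_sharp}).

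The closest result known to us is that of Cai, Fan and Li~\cite{CFL}. They show that Grad's 13-moment system is not hyperbolic in any neighborhood of equilibrium, although its one-dimensional version is. That result concerns one explicit system, whereas we have to exclude all architectures and weights at once. The splitting of a double eigenvalue into a complex pair under a nonsymmetric perturbation is a classical effect, see~\cite{KMS}. Our transcendence step is a variant of Risch's theorem on implicitly elementary integrals~\cite{Risch}, proved by the method of Ax and Rosenlicht~\cite{Rosenlicht76}.

Section~\ref{sec_kin} recalls the moment system. Section~\ref{sec_nec} defines the neural closures and derives a necessary condition for real speeds. Section~\ref{sec_elem} shows that elementary networks violate it. Section~\ref{sec_sharp} treats the size of the instability and the low order cases.

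\section{Kinetic Theory}\label{sec_kin}
\subsection{Kinetic equations}
We consider
\begin{equation}
\partial_t f+\mathbf v\cdot\nabla f=Q(f),\qquad \mathbf v=(x,y,z)\in\mathbb S^2 .
\end{equation}
The letters $x,y,z$ always denote velocity components, and $\inner{\cdot}$ is the mean over $\mathbb S^2$. The collision operator $Q$ does not affect the characteristic speeds.

Let $\cP_N$ be the space of polynomial functions on $\mathbb S^2$ of degree at most $N$. The variables are $x$ in one spatial dimension, $(x,y)$ in two, and $(x,y,z)$ in three. Fix a basis $m=(1,\bar m)$ of $\cP_N$. We identify a vector $g=(g_0,\bar g)$ with the polynomial $g\cdot m$.

\subsection{Moment methods and hyperbolicity}
We write moment vectors as $u=\rho\,(1,w)$ with $\rho>0$. A closure with exponential ansatz assigns a multiplier $\alpha=\alpha(u)$ to each $u$ and solves
\begin{equation}\label{eq_system}
\partial_t u+\nabla\cdot\inner{\mathbf v\,m f}=\inner{mQ(f)},\qquad f=\exp(\alpha\cdot m).
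\end{equation}
The characteristic speeds in a direction $\mathbf n$ are the eigenvalues of the Jacobian of $u\mapsto\inner{(\mathbf n\cdot\mathbf v)mf}$. The system is \emph{hyperbolic} at $u$ if this Jacobian is diagonalizable over $\mathbb R$ for all $\mathbf n$. This holds whenever the system has a $C^2$ entropy with positive definite Hessian~\cite{FL}. Unless stated otherwise, speeds refer to the first coordinate direction.

Suppose that $u\mapsto\alpha$ has a smooth local inverse $U$. Define bilinear forms on $\cP_N$, depending on $\alpha$, by
\begin{equation}
S(g,r)=\inner{x\,g\,r\,f},\qquad B(g,r)=g\cdot DU(\alpha)\,r,\qquad H(g,r)=\inner{g\,r\,f}.
\end{equation}
The flux Jacobian is $SB^{-1}$, so the speeds are the roots of $\det(S-\lambda B)$. As a function of $\alpha$, the form $S$ is the same for all closures.

Let $\psi(\beta)=\ln\inner{\exp(\beta\cdot\bar m)}$, and let $h(w)$ be the minimal Maxwell--Boltzmann entropy of the moment $(1,w)$. Then $\nabla h=(\nabla\psi)^{-1}$, and $\nabla h$ vanishes at the isotropic moment $\wiso=\inner{\bar m}$. The exact $M_N$ closure has $U(\alpha)=\inner{mf}$ and $B=H$.

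\section{Neural entropy closures and their characteristic speeds}\label{sec_nec}
\subsection{Normalized closures}
Given a vector-valued map $\cN$ and a positive function $\kappa$, we consider
\begin{equation}\label{eq_closure}
f=\rho\,\kappa(w)\,\frac{\exp(\beta\cdot\bar m)}{\inner{\exp(\beta\cdot\bar m)}},\qquad \beta=\cN(w).
\end{equation}
The speeds depend only on $w$. The exact closure has $\kappa=1$ and $\cN=\nabla h$. Both closures of~\cite[Section 3.2]{SXFH} have $\kappa=1$, with $\cN$ the gradient of the convex network or the output of the monotonic network. Allowing a factor $\kappa$ also covers explicit corrections of the mass. An example is the factor $\exp(-\gamma|\beta|^2/2)$ of~\cite[Eq.~(38)]{SLFH}, if it is evaluated with a learned $\beta$.

\begin{definition}
The closure~\eqref{eq_closure} is \emph{regular} with equilibrium $w_*$ if $\cN$ and $\kappa$ are real analytic near $w_*$, $\cN(w_*)=0$, and $D\cN(w_*)$ is invertible.

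A regular closure is \emph{elementary} if, near $w_*$, the function $\kappa$ and the components of $\cN$ are obtained from real constants and the coordinates of $w$ in finitely many steps. Each step is a sum, a product, an exponential, the reciprocal of a nonvanishing function, or the logarithm of a positive function.
\end{definition}

Without a zero of $\cN$ the closure cannot represent an isotropic density. A zero exists whenever $\cN$ is continuous and $\cN(w)\cdot(w-\wiso)>0$ on a sphere around $\wiso$. This is true for every sufficiently accurate uniform approximation of $\nabla h$. For a convex network, invertibility of $D\cN$ is the positive definiteness of the Hessian required in~\cite{SXFH}.

Derivatives of elementary functions are elementary. Hence softplus, sigmoid and $\tanh$ networks and their gradients are covered, including skip connections and batch normalization with fixed statistics. Piecewise elementary activations are covered if no neuron is at a breakpoint at $w_*$. We assume neither convexity nor monotonicity.

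For a regular closure, let $w(\beta)$ be the inverse of $\cN$ near $\beta=0$, and put $V(\beta)=(1,w(\beta))/\kappa(w(\beta))$. For $\alpha=(\alpha_0,\beta)$ we have $U(\alpha)=\inner{f}V(\beta)$, and therefore
\begin{equation}\label{eq_B}
B(g,r)=\inner{rf}\;g\cdot V(\beta)+\inner{f}\;g\cdot DV(\beta)\,\bar r .
\end{equation}

\subsection{Perturbation of a multiple speed}
We call a pair $(S,B)$ of real bilinear forms \emph{real-rooted} if $B$ is nondegenerate and $\det(S-\lambda B)$ has only real roots.

Let $P(\varepsilon)$ and $B(\varepsilon)$ be analytic families of bilinear forms. Assume that $P(0)$ is symmetric with kernel $Z$, and let $Z'$ be a complement of $Z$. Then $P(0)|_{Z'}$ is nondegenerate. In a basis adapted to $Z\oplus Z'$, dividing the rows that belong to $Z$ by $\varepsilon$ gives a matrix with a block triangular limit. Thus, coefficientwise in $\mu$,
\begin{equation}\label{eq_limit}
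\lim_{\varepsilon\to0}\varepsilon^{-\dim Z}\det\big(P(\varepsilon)-\varepsilon\mu B(\varepsilon)\big)
=\det\big(P(0)|_{Z'}\big)\,\det\big((P'(0)-\mu B(0))|_Z\big).
\end{equation}
We also use Rellich's lemma, see~\cite{AKLM}. If a monic polynomial has coefficients that are real analytic in $\varepsilon$, and has only real roots for all small real $\varepsilon$, then its roots can be labeled as real analytic functions of $\varepsilon$.

\begin{lemma}\label{lem_reduce}
Let $(S(p),B(p))$ be analytic in $p$ and real-rooted for all $p$ near $p_0$, with $S(p)$ symmetric. Put $Z=\ker S(p_0)$, and let $\cM$ be the space of the forms $DS(p_0)[a]|_Z$.
\begin{enumerate}
\item[(a)] If $\cM$ contains a nondegenerate form, then $(M,B(p_0)|_Z)$ is real-rooted for all $M\in\cM$.
\item[(b)] If $\dim Z=2$ and $\cM$ contains all symmetric forms on $Z$, then $B(p_0)|_Z$ is symmetric.
\end{enumerate}
\end{lemma}
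\begin{proof}
(a) Let $M=DS(p_0)[a]|_Z$ be nondegenerate. Along $p=p_0+\varepsilon a$ the roots $\lambda_j(\varepsilon)$ are analytic. Suppose that exactly $\lambda_1,\dots,\lambda_n$ vanish at $0$. Then $\varepsilon^{-n}\det(S-\varepsilon\mu B)$ tends to a nonzero multiple of $\prod_{j\leq n}(\lambda_j'(0)-\mu)$. The limit in~\eqref{eq_limit} is also a nonzero polynomial, since it does not vanish at $\mu=0$. Hence $n=\dim Z$, and $\det(M-\mu B(p_0)|_Z)$ has degree $\dim Z$ and only real roots. In particular $B(p_0)|_Z$ is nondegenerate. The nondegenerate forms are dense in $\cM$, so the claim extends to all $M\in\cM$.

(b) Write $B_0$ for the matrix of $B(p_0)|_Z$ and $J$ for the rotation by $\pi/2$. The skew $2\times2$ matrices form a line. If $B_0$ is not symmetric, there is therefore a real $\mu$ for which $M=B_0(J+\mu\,\mathrm{Id})$ is symmetric. The pair $(M,B_0)$ has the roots $\mu\pm i$, which contradicts (a).
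\end{proof}

\subsection{A necessary condition for real speeds}\label{sec_kernel}
Let the spatial dimension be two or three, and let $N\geq2$. We examine the densities
\begin{equation}\label{eq_states}
f=\exp(by^2+cy),\qquad (b,c)\in\mathbb R^2 .
\end{equation}
Write $z+ix=\varrho e^{i\phi}$, where $\varrho^2=1-y^2$. The normalized measure on the sphere is $\mathrm dy\intD\phi/(4\pi)$. For $1\leq k\leq N+1$, let $p_k$ be the monic orthogonal polynomial of degree $N+1-k$ for the weight $\varrho^{2k}f$ on $[-1,1]$. Put
\begin{equation}
Y_k=\varrho^k\sin(k\phi)\,p_k(y),\qquad \zeta_k=Y_k/x,\qquad
d_k(q)=\frac{\int_{-1}^1 q\,p_k^2\varrho^{2k}f\intD y}{\int_{-1}^1 p_k^2\varrho^{2k}f\intD y}.
\end{equation}
The $\zeta_k$ are polynomials of degree at most $N$. In particular,
\begin{equation}\label{eq_zeta}
\zeta_1=p_1(y),\qquad \zeta_3=(3z^2-x^2)\,p_3(y).
\end{equation}

\begin{lemma}\label{lem_kernel}
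At a density~\eqref{eq_states}, the kernel $Z$ of $S$ has the basis $\zeta_1,\dots,\zeta_{N+1}$ in three dimensions. In two dimensions the $\zeta_k$ with odd $k$ form a basis.
\end{lemma}
\begin{proof}
In three dimensions, $\cP_n$ is spanned by the functions $\varrho^k\cos(k\phi)q(y)$ and $\varrho^k\sin(k\phi)q(y)$ with $\deg q\leq n-k$. The sine terms span the part that is odd in $x$. In two dimensions one keeps the functions that are even in $z$, and among the sine terms these are the ones with odd $k$.

Since $f$ is even in $x$, the space $Z$ is the sum of its even and odd parts with respect to $x$. An odd element has the form $xr$ with $r\in\cP_{N-1}$, and $0=S(xr,r)=\inner{x^2r^2f}$ forces $r=0$. An even $g$ lies in $Z$ exactly when the odd polynomial $xg\in\cP_{N+1}$ is orthogonal to $\cP_N$ for the weight $f$. By orthogonality of the sines, this says that $xg$ is a combination of the $Y_k$.
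\end{proof}

Thus zero is a multiple speed at these densities, whatever the network. The next lemma controls how it splits.

\begin{lemma}\label{lem_generic}
For $(b,c)$ in a dense open subset of $\mathbb R^2$ the following hold.
\begin{enumerate}
\item[(i)] Any three of $d_1,\dots,d_{N+1}$ are linearly independent on the polynomials $q(y)$ of degree at most two.
\item[(ii)] $\int_{-1}^1\varrho^6p_1p_3f\intD y\neq0$.
\item[(iii)] $\int_{-1}^1p_1f\intD y\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
These conditions say that finitely many real analytic functions on $\mathbb R^2$ do not vanish. It suffices to verify them for $b=0$ and large $c$.

Substitute $\eta=c(1-y)$. For $k\geq0$, the measure $\varrho^{2k}f\intD y$ is a positive multiple of $\eta^k(1-\eta/(2c))^ke^{-\eta}\intD\eta$ on $[0,2c]$. The moments of the latter tend to those of $\eta^ke^{-\eta}\intD\eta$ on $[0,\infty)$. Hence $p_k$, rescaled to be monic in $\eta$, tends to the monic multiple $\ell_k$ of the Laguerre polynomial $L_n^{(k)}$, where $n=N+1-k$.

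The monic Laguerre recurrence has the coefficients $2n+k+1$ and $n(n+k)$, see~\cite{Szego}. So the probability density proportional to $\ell_k^2\eta^ke^{-\eta}$ has mean $2n+k+1=2N+3-k$ and variance
\[
n(n+k)+(n+1)(n+1+k)=(N+1)(N+1-k)+(N+2)(N+2-k).
\]
The limits of $d_k(1)$, $d_k(\eta)$ and $d_k(\eta^2)$ are therefore polynomials in $k$ of exact degrees $0$, $1$ and $2$. Vandermonde's determinant gives (i).

Since $\eta^2\ell_3$ is monic of degree $N$, orthogonality gives
\[
\int_0^\infty\eta^3\ell_1\ell_3e^{-\eta}\intD\eta=\int_0^\infty\eta\,\ell_1^2e^{-\eta}\intD\eta>0,
\]
which proves (ii). Finally, $L_N^{(1)}=\sum_{j\leq N}L_j^{(0)}$ implies $\int_0^\infty L_N^{(1)}e^{-\eta}\intD\eta=1$, which proves (iii).
\end{proof}

\begin{theorem}\label{thm_nec}
Let $N\geq3$ and let the spatial dimension be two or three. Suppose that a regular closure has only real speeds for all $w$ near its equilibrium. Then, at the densities~\eqref{eq_states} with $(b,c)$ sufficiently small,
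\begin{equation}\label{eq_identity}
B(\zeta_1,\zeta_3)=B(\zeta_3,\zeta_1).
\end{equation}
\end{theorem}
\begin{proof}
By continuity we may assume that $(b,c)$ is as in Lemma~\ref{lem_generic}. Put $\Pi=\operatorname{span}(\zeta_1,\zeta_3)$. We first examine the derivative of $S$ and then apply Lemma~\ref{lem_reduce} twice.

\textbf{1.} Let $\cM$ be the space of the forms $DS[a]|_Z$ with $a\in\cP_N$. For $q\in\cP_{N-1}$, the direction $a=xq$ gives the form
\begin{equation}\label{eq_Mq}
M_q(\zeta_k,\zeta_l)=\inner{q\,Y_kY_l\,f}.
\end{equation}
The choice $q=1$ gives a positive definite form. If $q$ depends only on $y$, then $M_q$ is diagonal with entries $\inner{Y_k^2f}d_k(q)$. Since $N\geq3$, all quadratic $q$ are allowed.

Choose $q_*(y)\neq0$ of degree at most two with $d_1(q_*)=d_3(q_*)=0$. By (i), $d_k(q_*)\neq0$ for all other $k$, so $M_{q_*}$ has kernel $\Pi$. Again by (i), the restrictions $M_q|_\Pi$ include all diagonal forms. For $q=z^2-x^2=\varrho^2\cos2\phi$, condition (ii) gives
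\[
M_q(\zeta_1,\zeta_3)=\frac18\int_{-1}^1\varrho^6p_1p_3f\intD y\neq0 .
\]
Hence every symmetric form on $\Pi$ is the restriction of an element of $\cM$. This step does not depend on the closure.

\textbf{2.} By Lemma~\ref{lem_reduce}(a), the pair $(M,B|_Z)$ is real-rooted for all $M\in\cM$. Regard these pairs as a family with parameter $M$. Lemma~\ref{lem_reduce}(b), applied at $M_{q_*}$, shows that $B|_\Pi$ is symmetric.
\end{proof}

\section{Loss of hyperbolicity for elementary networks}\label{sec_elem}
Identity~\eqref{eq_identity} involves both the network and velocity integrals of $f$. We separate the two along the curve of densities
\begin{equation}\label{eq_curve}
f_s=\exp(-\xi^2/2),\qquad \xi=\tau+s(1+y),
\end{equation}
where $\tau\in\mathbb R$ is fixed and $s$ is small. Up to a constant factor, $f_s$ has the form~\eqref{eq_states}. Its multiplier $\beta(s)$ is a polynomial in $s$ with $\beta(0)=0$. We have $\inner{f_s}=I(s)/(2s)$, where
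\[
I(s)=\int_\tau^{\tau+2s}e^{-\xi^2/2}\intD\xi .
\]

\subsection{Transcendence of the normalization constant}
We work in the field of meromorphic germs at $s=0$. Its subfield $\F_0=\mathbb C\big(s,e^{-(\tau+2s)^2/2}\big)$ is closed under differentiation and contains $I'$.

For an elementary closure, fix expressions for $\cN$ and $\kappa$ as in the definition. Let $\F$ be generated over $\F_0$ by the coordinates of $w(\beta(s))$ and by the values at $w(\beta(s))$ of all intermediate functions in these expressions. The partial derivatives of each intermediate function are rational in the coordinates and the intermediate functions. So $\F$ contains the entries of $D\cN$, $(D\cN)^{-1}$ and $\nabla\kappa$ along the curve. Consequently $\F$ is closed under differentiation and contains the entries of $V(\beta(s))$ and $DV(\beta(s))$.

We use three known facts. In the first two, $\F_1\supset\F_0$ is a field of germs that is closed under differentiation, and $\mathrm d:\F_1\to\Omega$ is the universal $\F_0$-linear derivation into the module of K\"ahler differentials.
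\begin{enumerate}
\item[(F1)] There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(X\intD Y)=X'\intD Y+X\intD(Y')$ for all $X,Y\in\F_1$~\cite{Rosenlicht76}.
\item[(F2)] Let $\gamma_1,\dots,\gamma_n\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $X_i,Y\in\F_1$ with $X_i\neq0$. If $\sum_i\gamma_i\intD X_i/X_i+\mathrm dY=0$, then $Y$ and all $X_i$ are algebraic over $\F_0$~\cite{Rosenlicht76}.
\item[(F3)] The error function, and hence $I$, cannot be obtained from $\mathbb C(s)$ by successively adjoining finitely many algebraic elements, exponentials and logarithms. This is Liouville's theorem, see~\cite{Rosenlicht72}.
\end{enumerate}

\begin{lemma}\label{lem_trans}
For an elementary closure, $I$ is transcendental over $\F$.
\end{lemma}
\begin{proof}
Suppose that $I$ is algebraic over $\F$, and put $\F_1=\F(I)$. Then $\Omega$ is spanned over $\F_1$ by the differentials of the generators of $\F$.

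Each exponential or logarithm in the chosen expressions gives a pair $X_j=e^{Y_j}$ of elements of $\F$. Put $\omega_j=\mathrm dX_j/X_j-\mathrm dY_j$. Modulo the span of the $\omega_j$, the derivation $\mathrm d$ obeys the chain rule at every step. So every intermediate function $g$ satisfies $\mathrm d(g(w))\equiv\nabla g(w)\cdot\mathrm dw$. Since $\cN(w)=\beta(s)$ has entries in $\F_0$, we obtain $D\cN\intD w\equiv0$ and thus $\mathrm dw\equiv0$. Hence the $\omega_j$ span $\Omega$.

Select a basis among the $\omega_j$ and write $\mathrm dI=\sum_jc_j\omega_j$ in it. By (F1),
\[
\mathcal L\omega_j=\mathrm d(X_j'/X_j-Y_j')=0,\qquad \mathcal L(\mathrm dI)=\mathrm d(I')=0 .
\]
Therefore $\sum_jc_j'\omega_j=0$, and all $c_j$ are complex constants. Write them as integer combinations of numbers $\gamma_i$ that are linearly independent over $\mathbb Q$. Collecting terms gives pairs $\tilde X_i=e^{\tilde Y_i}$ in $\F$ with
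\[
\sum_i\gamma_i\frac{\mathrm d\tilde X_i}{\tilde X_i}-\mathrm d\Big(I+\sum_i\gamma_i\tilde Y_i\Big)=0 .
\]
By (F2), the $\tilde X_i$ and $I+\sum_i\gamma_i\tilde Y_i$ are algebraic over $\F_0$. Since $\tilde Y_i$ is a logarithm of $\tilde X_i$, this contradicts (F3).
\end{proof}

\subsection{Non-real speeds near every regular equilibrium}
\begin{theorem}\label{thm_main}
Let $N\geq3$ and let the spatial dimension be two or three. Let~\eqref{eq_closure} be a regular, elementary closure with equilibrium $w_*$. Then every neighborhood of $w_*$ contains a nonempty open set of moments at which~\eqref{eq_system} has non-real characteristic speeds.
\end{theorem}
\begin{proof}
Having a non-real speed is an open condition. So assume, for a contradiction, that all speeds are real near $w_*$. We write~\eqref{eq_identity} as a polynomial identity, use Lemma~\ref{lem_trans} to extend its integrals from $[-1,1]$ to the real line, and let $s\to0$. The number $\tau$ is chosen in the last step.

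\textbf{1.} For polynomials $q(y)$ and $g,r\in\cP_N$ put
\begin{gather*}
L(q)=s\int_{-1}^1q\,f_s\intD y,\qquad W(g)=g\cdot V(\beta(s)),\\
A(g,r)=g\cdot DV(\beta(s))\,\bar r-r\cdot DV(\beta(s))\,\bar g .
\end{gather*}
The coefficients of $W$ and $A$ lie in $\F$ and are analytic at $s=0$. The mean of $3z^2-x^2$ over $\phi$ is $\varrho^2$. So by~\eqref{eq_B} and~\eqref{eq_zeta}, Theorem~\ref{thm_nec} states that for small $s\neq0$
\begin{equation}\label{eq_Phi}
L(\varrho^2p_3)\,W(\zeta_1)-L(p_1)\,W(\zeta_3)+L(1)\,A(\zeta_1,\zeta_3)=0 .
\end{equation}
The left side is linear in $p_1$ and in $p_3$, so we may rescale these polynomials. With $n=N+1-k$, we replace $p_k$ by
\[
p_k[L]=\det\begin{pmatrix}\big(L(\varrho^{2k}y^{i+j})\big)_{0\leq i<n,\ 0\leq j\leq n}\\[2pt] 1\quad y\quad\cdots\quad y^n\end{pmatrix},
\]
which is a nonzero multiple of it. The left side of~\eqref{eq_Phi} then becomes a homogeneous polynomial $\Phi(L)$ of degree $1+N+(N-2)=2N-1$ in finitely many moments $L(y^j)$. Its coefficients lie in $\F$.

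\textbf{2.} Let $\mathbb E$ be the expectation for a standard normal variable $\xi$, and put
\[
G(q)=\mathbb E\Big[q\Big(\frac{\xi-\tau}{s}-1\Big)\Big].
\]
As a polynomial in $\xi$, the monomial $y^j$ equals $G(y^j)+\partial_\xi R_j-\xi R_j$, where $R_j$ is a polynomial in $\xi$ with coefficients in $\mathbb R(s)$. Integration gives
\[
L(y^j)=I\,G(y^j)+\Big[R_j\,e^{-\xi^2/2}\Big]_{\xi=\tau}^{\xi=\tau+2s}.
\]
Both $G(y^j)$ and the boundary term lie in $\F_0$. Thus $\Phi(L)$ is a polynomial in $I$ over $\F$, and its coefficient of $I^{2N-1}$ is $\Phi(G)$. Since $\Phi(L)=0$, Lemma~\ref{lem_trans} implies $\Phi(G)=0$ for all small $s\neq0$.

\textbf{3.} We have $\varrho^2=-s^{-2}\chi_s$, where $\chi_s=(\xi-\tau)(\xi-\tau-2s)$. For $k=1,3$, the form $\mathbb E[\chi_s^kq^2]$ is positive definite on the polynomials $q(\xi)$ of degree at most $N$ when $s=0$, and hence for small $s$. Let $\pi_{k,s}(\xi)$ be its monic orthogonal polynomial of degree $N+1-k$. It depends continuously on $s$, and $p_k[G]$ is a nonzero multiple of it. So $\Phi(G)=0$ reads
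\[
-s^{-2}\,\mathbb E[\chi_s\pi_{3,s}]\;W(g_s)-\mathbb E[\pi_{1,s}]\;W(r_s)+A(g_s,r_s)=0,
\]
where
\[
g_s=\pi_{1,s}\big(\tau+s(1+y)\big),\qquad r_s=(3z^2-x^2)\,\pi_{3,s}\big(\tau+s(1+y)\big).
\]
As $s\to0$, the polynomials $g_s$ and $r_s$ stay bounded in $\cP_N$, and $g_s$ tends to the constant $\pi_{1,0}(\tau)$. Also $W(1)\to1/\kappa(w_*)\neq0$. Multiplying by $s^2$ and passing to the limit yields
\begin{equation}\label{eq_tau}
\mathbb E\big[(\xi-\tau)^2\pi_{3,0}\big]\;\pi_{1,0}(\tau)=0 .
\end{equation}

\textbf{4.} We show that~\eqref{eq_tau} fails for large $\tau$. Put $\delta=1/\tau$. The polynomial $\pi_{k,0}$ is orthogonal for the weight $(1-\delta\xi)^{2k}e^{-\xi^2/2}$, so it tends to a monic Hermite polynomial as $\delta\to0$. In particular $\pi_{1,0}(\tau)=\tau^N(1+o(1))\neq0$.

Let $n=N-2$, and let $T(\eta)$ be the Taylor polynomial of degree $n$ of $(1-\eta)^{-4}$ at $0$. Its leading coefficient is $\binom{n+3}{3}$, and the polynomial $(1-\eta)^2-(1-\eta)^6T(\eta)$ is divisible by $\eta^{n+1}$. Substituting $\eta=\delta\xi$ and using the orthogonality of $\pi_{3,0}$, we obtain
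\[
\mathbb E\big[(1-\delta\xi)^2\pi_{3,0}\big]=\binom{n+3}{3}\delta^n\,\mathbb E\big[(1-\delta\xi)^6\pi_{3,0}^2\big]+O(\delta^{n+1}).
\]
The last expectation tends to $n!$. So both factors in~\eqref{eq_tau} are nonzero for large $\tau$, which is the desired contradiction.
\end{proof}

Under the assumptions of Theorem~\ref{thm_main}, the system has no $C^2$ entropy with positive definite Hessian near the equilibrium. This excludes the learned entropy and any replacement for it. At a state with a non-real speed, the linearized equation with frozen coefficients has Fourier modes whose growth rate is asymptotically proportional to the wave number. The collision term is of lower order and does not change this. For the nonlinear consequences of non-real speeds we refer to~\cite{Metivier}.

The theorem concerns exact velocity integrals. For a fixed network, a non-real speed persists under all sufficiently accurate quadrature rules, by continuity of the flux Jacobian. We do not claim that a single fixed rule fails for every network.

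\section{Size of the instability and sharpness}\label{sec_sharp}
\subsection{A lower bound in terms of the approximation error}
The proof of Theorem~\ref{thm_main} gives no bound on the imaginary parts. The next result shows that they appear at first order in the error. It does not require the closure to be elementary.

\begin{theorem}\label{thm_rate}
Let $N\geq3$, let the spatial dimension be two or three, and let $\kappa=1$. Every neighborhood of $\wiso$ contains a moment $w_1$ for which there is a linear functional $\Lambda(E)$ of $(E(w_1),DE(w_1))$ with the following properties.
\begin{enumerate}
\item[(a)] If $E$ is an analytic vector field near $w_1$, then as $\varepsilon\to0$ the closure $\cN=\nabla h+\varepsilon E$ has a speed with $\operatorname{Im}\lambda=\varepsilon\Lambda(E)+o(\varepsilon)$ at a moment $w_1+O(\varepsilon)$.
\item[(b)] There is a constant field $E$ with $\Lambda(E)\neq0$.
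\end{enumerate}
\end{theorem}
\begin{proof}
We construct a nonzero double speed of the exact closure and then split it.

\textbf{1.} Let $\alpha^0$ be the multiplier of a density~\eqref{eq_states}, with $(b,c)$ small and as in Lemma~\ref{lem_generic}. We use Step~1 of the proof of Theorem~\ref{thm_nec} and put $a_*=xq_*$. Consider the symmetric form $(S-\delta\mu H)(\alpha^0+\delta a)$. Its Schur complement on $Z$ equals $\delta\,T_1(a,\mu,\delta)$, where $T_1$ is analytic and
\[
T_1(a,\mu,0)=\big(DS(\alpha^0)[a]-\mu H(\alpha^0)\big)\big|_Z .
\]
At $(a_*,0,0)$ this is $M_{q_*}$, whose kernel is $\Pi$. Let $T_2$ be the Schur complement of $T_1$ on $\Pi$. It vanishes at $(a_*,0,0)$, and its derivative in $a$ there is $a\mapsto DS(\alpha^0)[a]|_\Pi$, which maps onto the symmetric forms on $\Pi$. By the implicit function theorem, $T_2=0$ has a solution $a(\mu,\delta)$ that tends to $a_*$ as $(\mu,\delta)\to0$.

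For $\mu\delta\neq0$, the number $\lambda_1=\delta\mu$ is thus a double speed of the exact closure at $\alpha^1=\alpha^0+\delta a(\mu,\delta)$. The off-diagonal blocks in both Schur reductions tend to zero with $(\mu,\delta)$. Hence $\Pi_1=\ker(S-\lambda_1H)(\alpha^1)$ tends to $\Pi$. Fix small nonzero $\mu$ and $\delta$. By continuity,
\begin{equation}\label{eq_onto}
a\mapsto D(S-\lambda_1H)(\alpha^1)[a]\big|_{\Pi_1}
\end{equation}
maps onto the symmetric forms on $\Pi_1$. Let $f$ now be the density of $\alpha^1$, and $w_1$ its normalized moment. By Lemma~\ref{lem_generic}(iii), the functional $r\mapsto\inner{rf}$ is nonzero on $\Pi_1$. Adding a constant to $\alpha^1$, we may assume that $\inner f=1$.

\textbf{2.} The local inverse of $\nabla h+\varepsilon E$ is analytic in $(\beta,\varepsilon)$ and has the expansion
\begin{equation}\label{eq_inverse}
w_\varepsilon(\beta)=\nabla\psi(\beta)-\varepsilon\,\nabla^2\psi(\beta)\,E(\nabla\psi(\beta))+O(\varepsilon^2).
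\end{equation}
By~\eqref{eq_B}, the corresponding form is $B_\varepsilon=H+\varepsilon\dot B+O(\varepsilon^2)$, and $\dot B(\alpha^1)$ is linear in $(E(w_1),DE(w_1))$. Let $r_1,r_2$ be an $H$-orthonormal basis of $\Pi_1$, and put
\[
\Lambda(E)=\frac{\lambda_1}{2}\big(\dot B(r_1,r_2)-\dot B(r_2,r_1)\big).
\]
Choose $a$ so that~\eqref{eq_onto} equals the symmetric part of $\lambda_1\dot B|_{\Pi_1}$. Apply~\eqref{eq_limit} to $P(\varepsilon)=(S-\lambda_1B_\varepsilon)(\alpha^1+\varepsilon a)$. The form $P'(0)|_{\Pi_1}$ is skew with off-diagonal entries $\mp\Lambda(E)$, so the limit polynomial has the roots $\pm i\Lambda(E)$. By Hurwitz's theorem there are speeds $\lambda_1\pm i\varepsilon\Lambda(E)+o(\varepsilon)$. This proves (a).

\textbf{3.} If $E$ is constant, then $Dw_\varepsilon$ is symmetric, and only the first term of~\eqref{eq_B} contributes to $\Lambda$. Since $\nabla^2\psi$ is the covariance matrix of $\bar m$ under $f$, Eq.~\eqref{eq_inverse} gives
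\[
\Lambda(E)=\frac{\lambda_1}{2}\inner{(E\cdot\bar m)\,r_*f},\qquad r_*=\inner{r_1f}r_2-\inner{r_2f}r_1 .
\]
Here $r_*\neq0$ and $\inner{r_*f}=0$. The choice $E=\bar r_*$ yields $\Lambda(E)=\lambda_1\inner{r_*^2f}/2\neq0$.
\end{proof}

A constant field corresponds to the convex approximation $h+\varepsilon E\cdot w$, whose Hessian is exact. So even a small linear error in the learned entropy causes an instability of the same order. This order is optimal. The flux Jacobian is a smooth function of $(w,\cN(w),D\cN(w))$. On a compact subset of the interior of the realizable set, the exact Jacobian is uniformly similar to a symmetric matrix. There the Bauer--Fike theorem gives $|\operatorname{Im}\lambda|\leq C\|\cN-\nabla h\|_{C^1}$ whenever this norm is small.

\subsection{Low orders and one spatial dimension}
Neither of the two elementarity assumptions in Theorem~\ref{thm_main} can be dropped. The exact closure has $\kappa=1$ and is hyperbolic. For an elementary function $g$ with positive definite Hessian, the closure of~\cite{PLH} takes $\alpha=\nabla_u(\rho g(w)+\rho\ln\rho)$ and is also hyperbolic. It has the form~\eqref{eq_closure} with the elementary map $\cN=\nabla g$ and
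\[
\kappa=\exp\big(1+g-w\cdot\nabla g+\psi(\nabla g)\big).
\]

We turn to the assumptions on the dimension and the order. Call $(w_*,D\cN(w_*))$ the \emph{equilibrium data} of a regular closure. The exact data are $(\wiso,\nabla^2h(\wiso))$. All data with a symmetric positive definite matrix are attained by the gradient of an input convex softplus network. Indeed, if $\sigma$ is the softplus function, then
\[
\sum_i\big[\sigma(a_i\cdot(w-w_*))+\sigma(-a_i\cdot(w-w_*))\big]
\]
has gradient zero and Hessian $\frac12\sum_ia_ia_i^T$ at $w_*$.

\begin{theorem}\label{thm_sharp}
Consider regular closures with $\kappa=1$.
\begin{enumerate}
\item[(a)] Let the spatial dimension be one, or let it be two with $N=1$. Every closure whose equilibrium data are sufficiently close to the exact data is hyperbolic near $w_*$.
\item[(b)] Let the dimension be two and $N=2$. There are data with a symmetric positive definite matrix, arbitrarily close to the exact data, such that every closure with these data is hyperbolic near $w_*$.
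\item[(c)] In the setting of (b), there are also such data for which every closure has non-real speeds arbitrarily close to $w_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The exact speeds at $\wiso$ are the zeros of the Legendre polynomial of degree $N+1$ in the first case. In the second case they are $0,\pm1/\sqrt3$ in every direction. Simple real eigenvalues remain simple and real under small real perturbations.

For (b) and (c), we have at $\alpha=0$
\[
\zeta_1=y^2-\tfrac15,\quad \zeta_3=3z^2-x^2,\quad \inner{\zeta_1}=\tfrac2{15},\quad\inner{\zeta_3}=\tfrac23,\quad\inner{\zeta_1\zeta_3}=0,
\]
and $Z=\operatorname{span}(\zeta_1,\zeta_3)$. At $f=e^{cy}$ we have $p_3=1$ and $p_1=y^2-\frac15-\frac{8}{35}cy+O(c^2)$. Integration gives
\begin{equation}\label{eq_dk}
d_1(y)=\frac{c}{105}+O(c^2),\qquad d_3(y)=\frac c9+O(c^2).
\end{equation}

(b) Take the data $(\wiso,\theta^{-1}\nabla^2h(\wiso))$ with $\theta\neq1$ close to $1$. By~\eqref{eq_B}, the form $B$ at $\alpha=0$ is
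\[
B_*(g,r)=\theta\inner{gr}+(1-\theta)\inner g\inner r .
\]
It is symmetric and positive definite, and $B_*(\zeta_1,\zeta_3)\neq0$. It is also invariant under rotations of the $(x,y)$ plane. To cover all directions, it therefore suffices to show that $S(\alpha)B^{-1}$ is diagonalizable over $\mathbb R$ for all $\alpha$ near $0$ and all real forms $B$ near $B_*$.

The nonzero exact speeds at $\alpha=0$ are $\pm\sqrt{3/5}$ and $\pm1/\sqrt5$. They persist as four simple real speeds. To find the other two, let $\hat S(\alpha)$ be the Schur complement of $S(\alpha)$ on $Z$. The Schur complement of $S(\alpha)-\lambda B$ is $\hat S(\alpha)-\lambda\hat B(\alpha,B,\lambda)$, with $\hat B$ analytic and $\hat B(0,B_*,0)=B_*|_Z$. If $\hat S(\alpha)=0$, then the speed zero has two independent eigenvectors and we are done.

Let $a_1$, $a_2$, $c$ be the coefficients of $x$, $xy$, $y$ in $\alpha\cdot m$. If $a_1=a_2=0$, then $f$ is even under $x\mapsto-x$. If $a_1=c=0$, it is even under $(x,y)\mapsto(-x,-y)$. In both cases $S$ pairs the four even monomials only with the two odd ones. So $\dim\ker S\geq2$, which means $\hat S=0$. It follows that
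\[
\hat S(\alpha)=a_1K_0(\alpha)+a_2c\,K_1(\alpha)
\]
with analytic matrices $K_0,K_1$. At $f=e^{cy}$, the derivatives of $\hat S$ in $a_1$ and $a_2$ are the forms~\eqref{eq_Mq} with $q=1$ and $q=y$, written in a basis of $\ker S$ that differs from $(\zeta_1,\zeta_3)$ by $O(c)$. Hence $K_0(0)$ is diagonal and positive definite, and~\eqref{eq_dk} gives $K_1(0)=K_0(0)\operatorname{diag}(\frac1{105},\frac19)$. These two matrices are linearly independent. So if $\hat S(\alpha)\neq0$, the distance from $\hat S/\|\hat S\|$ to the diagonal matrices of norm one tends to zero as $\alpha\to0$.

For a diagonal matrix $M$ of norm one, $\det(M-\mu B_*|_Z)$ has two distinct real roots, since $B_*|_Z$ is positive definite and not proportional to $M$. By compactness these roots are uniformly bounded and separated. Substituting $\lambda=\|\hat S\|\mu$ into $\det(\hat S-\lambda\hat B)$, we obtain two distinct real speeds near zero. Thus all six speeds are real and distinct.

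(c) Take the data $(w_*,\nabla^2h(\wiso))$. At $\alpha=0$, Eq.~\eqref{eq_B} gives
\[
B(g,r)=\inner{gr}+\inner r\,\bar g\cdot(w_*-\wiso).
\]
Write $B_{kl}=B(\zeta_k,\zeta_l)$. Since $\bar\zeta_1$ and $\bar\zeta_3$ are linearly independent, we can choose $w_*$ arbitrarily close to $\wiso$ with $B_{13}B_{31}<0<B_{11}B_{33}$. These inequalities persist at $f=e^{cy}$ for small $c\neq0$. There, by~\eqref{eq_dk}, the forms~\eqref{eq_Mq} include all diagonal forms, in particular $M=\operatorname{diag}(B_{11},B_{33})$. The polynomial
\[
\det(M-\mu B|_Z)=B_{11}B_{33}(1-\mu)^2-B_{13}B_{31}\mu^2
\]
has no real root. By Lemma~\ref{lem_reduce}(a), non-real speeds occur arbitrarily close to $f=e^{cy}$. Letting $c\to0$ completes the proof.
\end{proof}

The three combinations of order and dimension tested in~\cite{SXFH} all belong to part (a), so the obstruction does not arise in those experiments.

\section{Summary and Conclusion}
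We studied neural entropy closures on the unit sphere in which the mass of the reconstruction is prescribed explicitly. In two and three dimensions and for $N\geq3$, a multiple zero speed that is independent of the network forces the identity~\eqref{eq_identity} on every regular closure that is hyperbolic near its equilibrium. With exact velocity integrals, no regular elementary closure satisfies this identity. More neurons, more data or additional penalty terms therefore cannot restore hyperbolicity within this class. The full-gradient closure of~\cite{PLH} lies outside the class and is hyperbolic, but it does not in general reproduce the mass exactly.

The order threshold is sharp in two dimensions. We have not settled the orders $N\leq2$ in three dimensions, nor whether every network fails when the velocity integrals are replaced by one fixed quadrature rule.

\begin{thebibliography}{99}
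\bibitem{Levermore} C.~D. Levermore. Moment closure hierarchies for kinetic theories. \emph{J. Stat. Phys.} 83 (1996).
\bibitem{PLH} W.~A. Porteous, M.~P. Laiu, C.~D. Hauck. Data-driven, structure-preserving approximations to entropy-based moment closures for kinetic equations. arXiv:2106.08973.
\bibitem{AFH} G.~W. Alldredge, M. Frank, C.~D. Hauck. A regularized entropy-based moment method for kinetic equations. \emph{SIAM J. Appl. Math.} 79 (2019).
\bibitem{SLFH} S. Schotth\"ofer, M.~P. Laiu, M. Frank, C.~D. Hauck. Structure-preserving neural networks for the regularized entropy-based closure of the Boltzmann moment system. arXiv:2404.14312.
\bibitem{Huang} J. Huang. Machine learning moment closure models for the radiative transfer equation IV: enforcing symmetrizable hyperbolicity in two dimensions. arXiv:2604.20143.
\bibitem{KimLin} B. Kim, G. Lin. Machine learning moment closure for the radiative transfer equation: enforcing hyperbolicity and wave-speed bounds. arXiv:2612.02853.
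\bibitem{SXFH} S. Schotth\"ofer, T. Xiao, M. Frank, C.~D. Hauck. Neural network-based, structure-preserving entropy closures for the Boltzmann moment system. arXiv:2201.10364.
\bibitem{Amos} B. Amos, L. Xu, J.~Z. Kolter. Input convex neural networks. \emph{Proc. ICML} (2017).
\bibitem{CFL} Z. Cai, Y. Fan, R. Li. On hyperbolicity of 13-moment system. arXiv:1401.7523.
\bibitem{KMS} O.~N. Kirillov, A.~A. Mailybaev, A.~P. Seyranian. Unfolding of eigenvalue surfaces near a diabolic point due to a complex perturbation. \emph{J. Phys. A} 38 (2005).
\bibitem{Risch} R.~H. Risch. Implicitly elementary integrals. \emph{Proc. Amer. Math. Soc.} 57 (1976).
\bibitem{Rosenlicht76} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65 (1976).
\bibitem{FL} K.~O. Friedrichs, P.~D. Lax. Systems of conservation equations with a convex extension. \emph{Proc. Natl. Acad. Sci. USA} 68 (1971).
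\bibitem{AKLM} D. Alekseevsky, A. Kriegl, M. Losik, P.~W. Michor. Choosing roots of polynomials smoothly. \emph{Israel J. Math.} 105 (1998).
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. 4th ed., American Mathematical Society, 1975.
\bibitem{Rosenlicht72} M. Rosenlicht. Integration in finite terms. \emph{Amer. Math. Monthly} 79 (1972).
\bibitem{Metivier} G. M\'etivier. Remarks on the well-posedness of the nonlinear Cauchy problem. \emph{Contemp. Math.} 368 (2005).
\end{thebibliography}
\end{document}
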